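# Fixed-Budget Best-Arm Identification in Sparse Linear Bandits with Arbitrary Arms and Smoothed Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for sparse linear bandits assume that the arms are well conditioned. The Lasso-OD algorithm of Yavas and Tan (2023), for example, needs an allocation with a large compatibility constant. We show that no such condition is needed once the nonzero coefficients are slightly perturbed. The arms and the support may be chosen by an adversary. Our polynomial-time algorithm, Annealed Screening and Optimal Design (AS-OD), competes on every bounded arm set with the best computationally unbounded adaptive learner. For sparsity $s$, dimension $d$, perturbation size $\rho$ and accuracy $\epsilon$, the comparison loses a factor $m=\mathrm{poly}(s/\rho)(d/\epsilon)^{o(1)}$ in budget and accuracy, and it is made at sparsity $m$. For most perturbations, repeated runs give an error exponent within a factor $\mathrm{poly}(m)$ of the minimax exponent at sparsity $2m$. The screening step also applies to regression. For every normalized design matrix, it attains prediction error $\mathrm{poly}(s/\rho)(dn)^{o(1)}/n$ in polynomial time, and it captures the support under a sparse eigenvalue condition alone.

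## 1 Introduction

In a linear bandit, each of $K$ arms has a known feature vector in $\mathbb R^d$, and its mean reward is linear in that vector. Fixed-budget best-arm identification (BAI) asks for the arm with the largest mean after $T$ pulls. Soare et al. (2014) connect BAI in linear bandits to optimal experimental design. Katz-Samuels et al. (2020) and Yang and Tan (2022) give design-based algorithms for a fixed budget. More recently, Balagopalan et al. (2026) convert fixed-confidence algorithms into fixed-budget ones, and Maiti et al. (2026) study how much adaptive sampling helps. This theory covers arbitrary arm sets, and its worst-case budgets grow at least linearly in $d$.

When only $s\ll d$ features affect the reward, one hopes to pay for $s$ instead. Abbasi-Yadkori et al. (2012) treat regret on arbitrary arms with a method that is not efficient. Hao et al. (2020) use the Lasso and need a Gram matrix with a large minimum eigenvalue. Jang et al. (2022) need one whose inverse has a small diagonal. Yavas and Tan (2023) introduce the fixed-budget problem. Their algorithm selects variables by a thresholded Lasso and then runs a non-sparse algorithm on them. Its error exponent is free of $d$ when the compatibility constant and the smallest nonzero coefficient are bounded away from zero.

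Two obstacles remain in their approach. First, they point out that maximizing the compatibility constant over allocations is computationally intractable, and they use the E-optimal design instead. That criterion is identically zero if $K<d$. Second, every allocation may have a tiny compatibility constant even though few pulls would suffice for an unbounded learner.

The second obstacle is well known in regression. For worst-case coefficients, ill-conditioned designs lead to conditional hardness results (Zhang et al., 2014; Gupte et al., 2024), and they defeat the preconditioned Lasso (Kelner et al., 2021). The closest positive result that we know is due to Chandrasekaran et al. (2025). For any design and a random support, they obtain prediction error $\epsilon$ from $\mathrm{poly}(s,\log d,1/\epsilon)$ samples. A bandit learner must also choose its design, and it must be accurate on arms that it never pulls.

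In this paper, we address both obstacles through smoothed analysis (Spielman and Teng, 2004). We perturb only the values of the $s$ relevant coefficients. To our knowledge, this gives the first polynomial-time algorithm for sparse linear bandits whose budget is comparable to an information-theoretic optimum on every arm set.

**Contributions.**

1. We give a variable screening method that needs no condition on the design (Theorem 1). It reweights a ridge regression multiplicatively and adds noise to its own statistics. For regression, it gives a nearly $1/n$ prediction error on every normalized design (Corollary 1).
2. We give a greedy design rule that is effective whenever any adaptive learner can estimate the means (Theorem 2). It replaces the maximization of the compatibility constant.
3. We combine the two into AS-OD and compare it with the optimal learner on every arm set (Theorem 3). Corollary 2 gives the fixed-budget error exponent. Section 5 shows that the perturbation cannot be removed from Theorem 3.

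Our overhead is subpolynomial in $d$ but not polylogarithmic, and the benchmark has a larger sparsity than the instance. We have not optimized exponents or constants, and we make no claim about practical performance.

## 2 Problem Formulation

Arm $k\in[K]$ has a known vector $a(k)\in[-1,1]^d$, where $d\ge2$. Let $F\neq0$ be the $K\times d$ matrix with these rows, and let $f_j$ be its $j$th column. Pulling arm $A_t$ returns
$$y_t=\langle a(A_t),\theta^*\rangle+\xi_t .$$
The noise variables are i.i.d., 1-subgaussian and independent of $\theta^*$. The vector of means is $\mu=F\theta^*$. An arm is *$\epsilon$-good* if its mean is within $\epsilon$ of the largest. If $\epsilon$ is less than the smallest gap $\Delta_2$, only the best arm is $\epsilon$-good.

**Notation:** Logarithms are natural, and $C$ is a universal constant that may change from line to line. We identify a list of arms with its design matrix $X$, whose columns are $x_j$. For an allocation $\pi$ on $[K]$, let $M(\pi)=\sum_k\pi_ka(k)a(k)^\top$ and $\|v\|_{M(\pi)}^2=v^\top M(\pi)v$. For a tuple $J$ of features, possibly with repetitions, let
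$$\Phi(X,J)=\log\det(I+X_J^\top X_J).$$
Appending $j$ to $J$ increases $\Phi$ by the *gain*
$$\log\big(1+x_j^\top(I+X_JX_J^\top)^{-1}x_j\big). \tag{1}$$
The gain does not increase when $J$ is enlarged, and it is at most $\log(1+n)$ for a list of $n$ arms. Running times count arithmetic operations and calls to linear programs of polynomial size.

**Model assumptions:** Let $\rho\in(0,1]$. An instance is *$(s,\rho)$-smoothed* if it arises as follows. An adversary who knows the arms and the algorithm fixes $S\subseteq[d]$ with $|S|\le s\le d$, together with $\bar\theta\in[-1,1]^S$. Then
$$\theta^*_j=\bar\theta_j+\rho g_j\quad(j\in S),\qquad\theta^*_j=0\quad(j\notin S),$$
where the $g_j$ are independent standard Gaussians. They are drawn once, before the first pull. The learner knows $s$ and $\rho$. Throughout, $\delta\in(0,1/4]$, $\epsilon\in(0,1]$ and $T\ge2$.

**Definition 1 (Optimal budget).** $T^*(m,\epsilon)$ is the least $n\ge1$ for which some learner with $n$ pulls has the following property. For every support of size at most $m$, with i.i.d. standard Gaussian coefficients and noise, it outputs $\hat\mu$ such that $\|\hat\mu-\mu\|_\infty\le\epsilon$ with probability at least $3/4$. The learner may be adaptive, randomized, tailored to $F$ and computationally unbounded.

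The instances in this definition are themselves $(m,1)$-smoothed. The benchmark learner therefore also benefits from random coefficients.

## 3 Our Algorithm: AS-OD

Like Lasso-OD, our algorithm has two phases. Phase 1 finds a small set $\hat S$ of features whose span nearly contains every true feature. It need not find $S$ itself, which may be unidentifiable. Phase 2 estimates the means from the features in $\hat S$.

### 3.1 Motivation for AS-OD

Testing a feature by its correlation with the rewards can fail because the true features cancel one another. Perturbed coefficients prevent cancellation in any metric that is fixed in advance. On an ill-conditioned design, however, the metric must be updated from the data, and then it depends on the perturbation.

We therefore update the metric only through statistics to which we have added Gaussian noise. Each true coefficient then has a Gaussian posterior whose precision we can track. A round that greatly increases this precision is also likely to detect the feature. After a few detections, the metric has shrunk the feature so much that later rounds reveal little more about it.

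Reweighting of ridge penalties goes back to sparse Bayesian learning (Tipping, 2001), and the multiplicative step resembles that of Clarkson (1995). Adding noise to control adaptivity is an idea of Dwork et al. (2015). Our bookkeeping for each coordinate is similar in spirit to that of Feldman and Zrnic (2021). Log-determinant potentials and their greedy maximization are standard in bandits (Srinivas et al., 2010).

### 3.2 Phase 1 (Screening and Design)

**Annealed screening.** Let $L=\log(dT/\delta)$. Let $Q$ be an integer with $1\le Q\le\sqrt L$, which bounds the number of calls to the routine. Set
$$P=e^{(QL)^{1/3}},\qquad\Lambda=e^{(QL)^{2/3}},\qquad R=\Big\lceil\frac L{\log P}\Big\rceil,\qquad h=\Big\lceil\frac L{\log\Lambda}\Big\rceil,$$
$$\lambda=\sqrt{2\log\frac{6dQR}\delta},\qquad\bar p=\Big(\frac s{\rho\delta}\Big)^2(32\lambda^2)^{QR}P^{2hQ},\qquad D=5R\Lambda s^2\bar p .$$
Both $QR$ and $hQ\log P$ are at most $2(QL)^{2/3}$, and $\lambda^2\le CL$. Hence
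$$D\le\frac{s^4}{(\rho\delta)^2}\exp\big\{C(QL)^{2/3}\log L\big\}. \tag{2}$$

> **Algorithm 1: SCREEN**
>
> **Input:** A list $X$ of at most $T$ arms.
>
> 1. Set $\gamma_j=1/(dT)$ for all $j\in[d]$. At all times, $\Sigma$ denotes $I+\sum_j\gamma_jx_jx_j^\top$.
> 2. For $r=1,\dots,R$:
>    - Pull the list and call the reward vector $y$. Draw $Z\sim N(0,I)$.
>    - Set $\sigma=P^{R-r}$, $w_j=\Sigma^{-1/2}x_j$ and $u=\Sigma^{-1/2}y+\sigma Z$.
>    - Call $j$ a *hit* if $|\langle w_j,u\rangle|>3\lambda\sigma\|w_j\|_2$. Multiply $\gamma_j$ by $\Lambda$ for every hit.
>
> **Output:** $\mathcal C=\{j:x_j^\top\Sigma^{-1}x_j\le D\}$.

**Design matrix optimization.** Theorem 1 will show that $\Phi$ is small on all tuples from $\mathcal C$. We thus want a list on which $\Phi$ is large for typical tuples of the remaining candidates. Candidates that are already close to the span of a few features need no further testing.

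For a tolerance $\tau>0$, we say that a set $U$ *covers* $j$ if $f_j$ is within $\ell_\infty$ distance $\tau$ of $\mathrm{span}\{f_i:i\in U\}$. This can be checked by a linear program. Below, $c$ is the universal constant from Lemma 2, and $N=\lceil2L^2/c\rceil$.

> **Algorithm 2: DESIGN**
>
> **Input:** Candidates $\mathcal L\subseteq[d]$, integers $n,\ell,m_0$, and a tolerance $\tau$.
>
> Start with $\mathcal R=\mathcal L$ and with $\mathcal U$, $\mathcal E$ and $X$ empty. Repeat $N$ times, stopping early if $\mathcal R$ is empty:
>
> 1. Draw a uniform subset $U\subseteq\mathcal R$ of size $\min\{m_0,|\mathcal R|\}$. Add it to $\mathcal U$.
> 2. Write $\ell$ independent uniform orderings of $\mathcal R$ as the columns of an array. Call its rows $J_1,\dots,J_{|\mathcal R|}$.
> 3. Build a list $X'$ of $n$ arms, each time adding the arm that most increases $\sum_i\Phi(X',J_i)$. Append $X'$ to $X$.
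> 4. Give each entry of the array its gain under $X'$ after the earlier entries of its row. Let $\psi_j$ be the average gain of the $\ell$ occurrences of $j$.
> 5. Delete from $\mathcal R$ the features covered by $U$. Move the remaining features with $\psi_j\ge c$ from $\mathcal R$ to $\mathcal E$.
>
> **Output:** $X$, $\mathcal U$ and $\mathcal E$.

### 3.3 Phase 2 (Estimation on the Selected Features)

From any finite set of vectors, one can select in polynomial time a basis of their span in which every vector has coefficients in $[-2,2]$ (Awerbuch and Kleinberg, 2008). We apply this to the restricted arms and write
$$a(k)_{\hat S}=\sum_i\alpha_{ki}\,a(k_i)_{\hat S},\qquad|\alpha_{ki}|\le2 .$$
We pull each basis arm $k_i$ exactly $\lfloor T/(2|\hat S|)\rfloor$ times and let $\bar y_i$ be its average reward. The estimate is $\hat\mu_k=\sum_i\alpha_{ki}\bar y_i$.

### 3.4 AS-OD Algorithm

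The complete algorithm uses $Q=\lfloor L^{1/5}\rfloor$ and
$$b=\lceil2D/c\rceil,\qquad\ell=\lceil2Nbd^{1/Q}\rceil,\qquad m_0=\lceil2\ell L\rceil,\qquad m_1=QNm_0,$$
$$n=\Big\lfloor\frac T{2QRNb}\Big\rfloor,\qquad\tau=\frac\epsilon{12\lambda sm_1}.$$

> **Algorithm 3: AS-OD**
>
> **Input:** The arms and $T,s,\rho,\epsilon,\delta$.
>
> 1. If $T>(2d/(\delta\epsilon))^4$, set $\hat S=[d]$ and go to Line 4. Otherwise, if $n<m_0$, stop with an arbitrary output.
> 2. Set $\mathcal L=[d]$ and $\hat S=\emptyset$.
> 3. Repeat $Q$ times, stopping early if $\mathcal L$ is empty:
>    - Run DESIGN on $\mathcal L$ to get $X,\mathcal U,\mathcal E$. Add $\mathcal U$ to $\hat S$.
>    - Run SCREEN on the list made of $b$ copies of $X$ to get $\mathcal C$.
>    - Set $\mathcal L=\mathcal C\cap\mathcal E$.
> 4. Run Phase 2.
>
> **Output:** $\hat\mu$ and an arm $\hat I$ that maximizes $\hat\mu_k$.

Each phase uses at most $T/2$ pulls. The running time is polynomial in $K$, $d$ and $T$, with a degree that does not depend on $s$.

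## 4 Main Results

### 4.1 Annealed Screening

**Theorem 1.** *Consider an $(s,\rho)$-smoothed instance. Suppose SCREEN is called at most $Q$ times, and each input list depends only on earlier outputs and independent randomness. With probability at least $1-2\delta$, we have $\|\theta^*\|_1\le2\lambda s$, and every call satisfies $S\subseteq\mathcal C$ and*
$$\Phi(X/\sqrt\beta,J)\le D+\frac{D|J|}\beta\qquad\text{for all }\beta>0\text{ and all tuples }J\text{ from }\mathcal C. \tag{3}$$

The only property of $X$ used in the proof is $\|x_j\|_2^2\le T$. A single call therefore gives a result for regression.

**Corollary 1.** *Let $n\ge2$, and let $X\in\mathbb R^{n\times d}$ be any matrix with $\|x_j\|_2^2\le n$ for all $j$. Let $y=X\theta^*+\xi$, where $\theta^*$ is $(s,\rho)$-smoothed and $\xi\sim N(0,I)$ is independent of it. Put $L=\log(dn/\delta)$ and*
$$m=\big\lceil(s/(\rho\delta))^6\exp\{CL^{2/3}\log L\}\big\rceil .$$
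*A polynomial-time algorithm outputs a set $\hat S$ and a vector $\hat\theta$ supported on it such that, with probability at least $1-3\delta$:*

*(i) $|\hat S|\le m$ and $\frac1n\|X(\hat\theta-\theta^*)\|_2^2\le m/n$.*

*(ii) If $\frac1n\|Xv\|_2^2\ge\kappa\|v\|_2^2$ for all $m$-sparse $v$, and $n\ge m/\kappa$, then $\hat S\supseteq S$.*

Without a compatibility condition, the Lasso is guaranteed only the rate $n^{-1/2}$, and this is tight on some designs (Zhang et al., 2017). In part (ii), $\kappa$ may be polynomially small in $d$ while $m$ remains $\mathrm{poly}(s/(\rho\delta))\,d^{o(1)}$. Theorem 1 and Corollary 1 are proved in Appendix A.

### 4.2 The Greedy Design

**Theorem 2.** *Suppose that $m_0\ge2\ell L$ and $m_0T^*(m_0,c\tau)\le n\le T$. For every $\mathcal L\subseteq[d]$, the output of DESIGN satisfies the following.*

*(i) With probability at least $1-de^{-2L}$, the set $\mathcal U$ covers every feature in $\mathcal L\setminus\mathcal E$.*

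*(ii) If a set $\mathcal C$ satisfies $\Phi(X,J)\le D+c|J|/2$ for all tuples $J$ from $\mathcal C$, then*
$$|\mathcal C\cap\mathcal E|\le\frac{2ND}{c\ell}\,|\mathcal L| .$$

The proof is in Appendix B. Its main step extracts a good fixed list of arms from an arbitrary successful adaptive learner.

### 4.3 Upper Bound on the Budget of AS-OD

Write $\omega(x)=\exp\{(\log x)^{4/5}\log\log x\}$, so that $\omega(x)=x^{o(1)}$.

**Theorem 3.** *There is a universal constant $C$ such that the following holds for every arm set. Let*
$$m=\Big\lceil\Big(\frac s{\rho\delta}\Big)^{12}\,\omega\Big(\frac{2d}{\delta\epsilon}\Big)^{C}\Big\rceil,$$
*and suppose that*
$$T\ge m\big(T^*(m,\epsilon/m)+\epsilon^{-2}\big). \tag{4}$$
*Then, on every $(s,\rho)$-smoothed instance, AS-OD satisfies $\|\hat\mu-\mu\|_\infty\le\epsilon$ with probability at least $1-4\delta$. On this event $\hat I$ is $2\epsilon$-good, and it is the best arm if $\Delta_2>2\epsilon$.*

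*Proof.* Suppose first that $T>(2d/(\delta\epsilon))^4$. Then $\hat S=[d]$, and with probability at least $1-\delta$ the error is at most $2d\sqrt{2\log(2d/\delta)/\lfloor T/(2d)\rfloor}\le\epsilon$.

Otherwise $L\le5\log(2d/(\delta\epsilon))$. Abbreviate $\omega=\omega(2d/(\delta\epsilon))$. By (2) and $d^{1/Q}\le e^{2L^{4/5}}$, each of $D,b,\ell,m_0,m_1$ is at most $s^4(\rho\delta)^{-2}\omega^{O(1)}$. Each of $Q,R,N,\lambda$ is $\omega^{O(1)}$. For a large enough $C$, we therefore have $m\ge m_0$ and $\epsilon/m\le c\tau$, and (4) implies
$$n\ge m_0T^*(m_0,c\tau),\qquad\Big\lfloor\frac T{2m_1}\Big\rfloor\ge\frac{16m_1^2\lambda^2}{\epsilon^2}. \tag{5}$$

Thus Theorem 2 applies to every call of DESIGN. Theorem 1 applies as well, because Phase 1 sees the rewards only through the sets $\mathcal C$. Since $Qde^{-2L}\le\delta$, all their conclusions hold together with probability at least $1-3\delta$. We work on this event.

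Apply (3) with $\beta=b$ to the list of $b$ copies of $X$. This gives $\Phi(X,J)\le D+c|J|/2$ for all tuples from $\mathcal C$. By Theorem 2(ii), each pass through Line 3 multiplies $|\mathcal L|$ by at most $Nb/\ell\le d^{-1/Q}/2$. So $\mathcal L$ is empty after $Q$ passes.

A true feature always belongs to $\mathcal C$. It can therefore leave $\mathcal L$ only by lying outside $\mathcal E$, and then it is covered by Theorem 2(i). Hence $\hat S$ covers every feature in $S$. It follows that $\mu=F_{\hat S}\vartheta+e$ for some $\vartheta$, with $\|e\|_\infty\le\tau\|\theta^*\|_1\le2\lambda s\tau$.

Finally, $|\hat S|\le m_1$. With probability at least $1-\delta$, every noise average in Phase 2 is at most $\lambda/\sqrt{\lfloor T/(2m_1)\rfloor}$ in absolute value. The Phase 2 estimator reproduces $F_{\hat S}\vartheta$ exactly, so (5) gives
$$\|\hat\mu-\mu\|_\infty\le(2m_1+1)\,2\lambda s\tau+\frac{2m_1\lambda}{\sqrt{\lfloor T/(2m_1)\rfloor}}\le\frac\epsilon2+\frac\epsilon2 .\qquad\blacksquare$$

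### 4.4 The Error Exponent

The benchmark $T^*$ concerns estimation. We now compare AS-OD with algorithms that only have to name a good arm. Let $G_m$ be the least $G$ for which some allocation $\pi$ satisfies
$$\|Fv\|_\infty^2\le G\|v\|_{M(\pi)}^2\qquad\text{for all $m$-sparse }v .$$
This is the sparse analogue of the G-optimal design value. We have $1\le G_m\le d$ by the theorem of Kiefer and Wolfowitz (1960). If some allocation has compatibility constant $\phi^2$ at sparsity $m$, then $G_m\le m/\phi^2$. The next lemma follows from standard arguments.

**Lemma 1.** *For every arm set and every $m\ge1$:*

*(i) $T^*(m,\epsilon)\le CG_{2m}\,m\log(d)/\epsilon^2$.*

*(ii) If $G_m\ge4$, then every algorithm with budget $T$ has an $m$-sparse instance with Gaussian noise on which its output fails to be $\epsilon$-good with probability at least $\frac14\exp\{-36T\epsilon^2/G_m\}$.*

**Corollary 2.** *Let $T_0$ be any integer that satisfies (4). One may take*
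$$T_0=\lceil Cm^4\log(d)\,G_{2m}/\epsilon^2\rceil .$$
*Given a budget $T\ge T_0$, run AS-OD independently $\lfloor T/T_0\rfloor$ times with budget $T_0$. Recommend an arm with the largest median estimate. For every $S$ and $\bar\theta$, all perturbations outside a set of probability $16\delta$ satisfy*
$$\mathbb P\big[\hat I\text{ is not }2\epsilon\text{-good}\mid\theta^*\big]\le\exp\big\{-\tfrac18\lfloor T/T_0\rfloor\big\}\qquad\text{for all }T\ge T_0 .$$

By Lemma 1(ii), the minimax exponent for $2\epsilon$-good identification at sparsity $2m$ is at most $144\epsilon^2/G_{2m}$ whenever $G_{2m}\ge4$. For most perturbations, Corollary 2 comes within a factor $O(m^4\log d)$ of this value in polynomial time. Both results are proved in Appendix C.

If $T_0$ is unknown, we can split half of the budget evenly among the choices $T_0=2,4,8,\dots$ up to $T$. The other half compares the resulting $O(\log T)$ arms directly. This returns a $3\epsilon$-good arm and loses a factor $O(\log T)$ in the exponent and in the prefactor.

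## 5 An Example

Let $K=d$ and $a(k)_j=1\{j\le k\}$. The mean reward is then a step function of $k$ with at most $s$ jumps.

The difference of the $j$th and $(j+1)$th unit vectors gives a nonzero mean only to arm $j$. Every allocation puts mass at most $1/(d-1)$ on some arm $j<d$. Therefore every allocation has compatibility constant at most $1/d$ at sparsity 2, and $G_2\ge d-1$. By Lemma 1(ii), every algorithm needs $\Omega(d/\epsilon^2)$ pulls to reach error probability $1/8$ on all unperturbed 2-sparse instances. The instances in the proof of that lemma have coefficients of size $O(\epsilon)$ here.

Now let at most $m$ jumps have standard Gaussian heights. With probability at least $0.9$, every sum of consecutive jumps exceeds $1/(10m^2)$ in absolute value. An interval then contains a jump exactly when the means at its ends differ by at least this amount. Bisection finds all jumps after estimating $O(m\log d)$ means. Up to logarithms, this gives $T^*(m,\epsilon)=O(m^5+m/\epsilon^2)$.

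By Theorem 3, AS-OD succeeds here with $\mathrm{poly}(s/(\rho\delta))(d/\epsilon)^{o(1)}/\epsilon^2$ pulls, although it is not told about the step structure. In particular, the conclusion of Theorem 3 fails for unperturbed coefficients.

## 6 Conclusion

With smoothed coefficients, sparsity can be exploited in polynomial time on every arm set, at a subpolynomial loss in the dimension. The learner needs neither a compatibility condition nor a good design supplied in advance.

The main question left open is whether $(d/\epsilon)^{o(1)}$ can be replaced by a polylogarithmic factor. Our loss comes from reusing one perturbation across many rounds. It is also open how far the sparsity of the benchmark can be lowered toward $s$.

## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS, 2012.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
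- K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif, and K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972, 2026.
- G. Chandrasekaran, R. Meka, and K. Stavropoulos. Sparse linear regression is easy on random supports. Preprint, 2025.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.
- V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.
- A. Gupte, N. Vafa, and V. Vaikuntanathan. Sparse linear regression and lattice problems. TCC, 2024.
- B. Hao, T. Lattimore, and M. Wang. High-dimensional sparse linear bandits. NeurIPS, 2020.
- K. Jang, C. Zhang, and K.-S. Jun. PopArt: Efficient sparse regression and experimental design for optimal sparse linear bandits. NeurIPS, 2022.
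- J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson. An empirical process approach to the union bound. NeurIPS, 2020.
- J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. On the power of preconditioning in sparse linear regression. FOCS, 2021.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.
- G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 1978.
- G. Raskutti, M. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inf. Theory*, 2011.
- M. Soare, A. Lazaric, and R. Munos. Best-arm identification in linear bandits. NeurIPS, 2014.
- D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.
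- N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting. ICML, 2010.
- M. Tipping. Sparse Bayesian learning and the relevance vector machine. *JMLR*, 2001.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- J. Yang and V. Y. F. Tan. Minimax optimal fixed-budget best arm identification in linear bandits. NeurIPS, 2022.
- R. C. Yavas and V. Y. F. Tan. Fixed-budget best-arm identification in sparse linear bandits. arXiv:2311.00481, 2023.
- Y. Zhang, M. Wainwright, and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. COLT, 2014.
- Y. Zhang, M. Wainwright, and M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.*, 2017.

## A Proofs Related to Annealed Screening

### A.1 Proof of Theorem 1

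Number the rounds of all calls consecutively. There are at most $QR$ of them. In every round,
$$\sum_j\gamma_jw_jw_j^\top=I-\Sigma^{-1}\preceq I. \tag{6}$$

**Step 1: the posterior of one coefficient.** Fix $i\in S$. Let $\mathcal F_0$ be generated by the other coefficients, the entire reward noise sequence, and the independent randomness used to choose the lists. Let $\mathcal F_t$ include, in addition, the vectors $u_1,\dots,u_t$. Write $w_{i,t}$ for the vector $w_i$ in round $t$.

The lists and weights depend on the rewards only through earlier vectors $u$. Hence
$$u_t=\theta_i^*w_{i,t}+z_t+\sigma_tZ_t,$$
where $w_{i,t}$ and $z_t$ are $\mathcal F_{t-1}$-measurable. By Bayes' rule, the law of $\theta^*_i$ given $\mathcal F_t$ is Gaussian with variance $1/p_t$, where
$$p_t=\rho^{-2}+\sum_{t'\le t}\frac{\|w_{i,t'}\|_2^2}{\sigma_{t'}^2}\ge1 .$$
Put $q_t=p_t/p_{t-1}$, which is $\mathcal F_{t-1}$-measurable. We bound the product of the $q_t$ separately over the rounds in which $i$ is not a hit and those in which it is.

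**Step 2: rounds without a hit.** Suppose $w_{i,t}\ne0$. Given $\mathcal F_{t-1}$, the statistic $\langle w_{i,t},u_t\rangle/\|w_{i,t}\|_2$ is Gaussian with variance
$$\frac{\|w_{i,t}\|_2^2}{p_{t-1}}+\sigma_t^2=\sigma_t^2q_t .$$
Whatever its mean, it lies in $[-3\lambda\sigma_t,3\lambda\sigma_t]$ with probability at most $3\lambda/\sqrt{q_t}$.

Let $Y_t=\sqrt{q_t}$ if $i$ is not a hit in round $t$, and let $Y_t=1$ otherwise. Then $\mathbb E[Y_t\mid\mathcal F_{t-1}]\le1+3\lambda\le4\lambda$. This also holds if $w_{i,t}=0$ or the round is not run, since then $Y_t=1$. By Markov's inequality, with probability at least $1-\delta/s$,
$$\prod_{t:\ i\text{ not a hit}}q_t\le(4\lambda)^{2QR}(s/\delta)^2. \tag{7}$$

**Step 3: rounds with a hit.** Within a call, $\Sigma$ increases, so $\|w_{i,t}\|_2$ does not. In every round after the first of a call, we thus have
$$\frac{\|w_{i,t}\|_2^2}{\sigma_t^2}\le P^2\frac{\|w_{i,t-1}\|_2^2}{\sigma_{t-1}^2}\le P^2p_{t-1}.$$
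In the first round of a call, the left side is at most $T/P^{2(R-1)}\le P^2$. So $q_t\le2P^2$ always.

After $h$ hits in one call, $\gamma_i\ge1$. Then (6) gives $\|w_{i,t}\|_2\le1$, and hence $q_t\le2$ for the rest of that call. The product of the $q_t$ over rounds with a hit is therefore at most $2^{QR}P^{2hQ}$.

Together with (7), this shows that $p_t\le\bar p$ for all $t$. By a union bound over $S$, with probability at least $1-\delta$,
$$\|w_{i,t}\|_2^2\le\bar p\,\sigma_t^2\qquad\text{for all }i\in S\text{ and all }t. \tag{8}$$
The last round of each call has $\sigma=1$, and $\bar p\le D$. Hence $S\subseteq\mathcal C$.

**Step 4: the log-determinant.** In each round, the reward noise $\xi$ and the vector $Z$ are drawn after $\Sigma$ is determined. Also, $\Sigma\succeq I$. Except with probability $(4dQR+2s)e^{-\lambda^2/2}\le\delta$, we therefore have $|g_i|\le\lambda$ for all $i\in S$, and
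$$|\langle w_j,\Sigma^{-1/2}\xi\rangle|\le\lambda\|w_j\|_2,\qquad|\langle w_j,Z\rangle|\le\lambda\|w_j\|_2$$
for all $j$ and all rounds. We work on this event and on (8). In particular, $\|\theta^*\|_1\le2\lambda s$.

Fix a round and put $v=\sum_{i\in S}\theta_i^*w_i$. By (8), $\|v\|_2\le2\lambda s\sigma\sqrt{\bar p}$. Since $\sigma\ge1$, every hit satisfies $|\langle w_j,v\rangle|>\lambda\sigma\|w_j\|_2$. Using (6),
$$\sum_{j\text{ hit}}\gamma_j\|w_j\|_2^2\le\frac1{\lambda^2\sigma^2}\sum_j\gamma_j\langle w_j,v\rangle^2\le\frac{\|v\|_2^2}{\lambda^2\sigma^2}\le4s^2\bar p .$$
For $A\succeq0$, we have $\log\det(I+A)\le\operatorname{tr}A$. The update thus increases $\log\det\Sigma$ by at most $4\Lambda s^2\bar p$. Initially $\log\det\Sigma\le1$, so at the end of the call $\log\det\Sigma\le D$.

For a tuple $J$ from $\mathcal C$, the same trace inequality gives
$$\Phi(X/\sqrt\beta,J)\le\log\det\big(\Sigma+\beta^{-1}X_JX_J^\top\big)\le D+\frac1\beta\sum_{j\in J}x_j^\top\Sigma^{-1}x_j\le D+\frac{D|J|}\beta .\qquad\blacksquare$$

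### A.2 Proof of Corollary 1

Take $Q=1$ and $T=n$. Draw independent vectors $\zeta_1,\dots,\zeta_R\sim N(0,I)$ with average $\bar\zeta$, and set
$$y^{(r)}=y/\sqrt R+\zeta_r-\bar\zeta .$$
The noise vectors $\xi/\sqrt R+\zeta_r-\bar\zeta$ are jointly Gaussian, with covariance $I$ and zero cross-covariance. So the $y^{(r)}$ can serve as $R$ independent pulls of the list $X'=X/\sqrt R$. Run SCREEN on them, and work on the event of Theorem 1.

Start with $\hat S=\emptyset$. While some $j\in\mathcal C$ has $x'_j$ at squared distance more than $7D$ from the column span of $X'_{\hat S}$, add it to $\hat S$. The quadratic form in (1) is at least the squared distance to the span. Each addition therefore has gain at least $\log8>2$ under $X'/\sqrt D$. By (3), $2|\hat S|\le D+|\hat S|$, so $|\hat S|\le D$.

At termination, every $x_j$ with $j\in S$ is at squared distance at most $7DR$ from the column span of $X_{\hat S}$. Let $\Pi$ be the projection onto this span, and let $\hat\theta$ be a least squares solution on $\hat S$. By the chi-squared tail bound and a union bound over sets of size at most $D$, we have $\|\Pi\xi\|_2^2\le CD\log(d/\delta)$ except with probability $\delta$. Then
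$$\|X(\hat\theta-\theta^*)\|_2^2=\|(I-\Pi)X\theta^*\|_2^2+\|\Pi\xi\|_2^2\le7DR(2\lambda s)^2+CD\log(d/\delta).$$
Part (i) follows from (2).

If $j\in S\setminus\hat S$, then some $(|\hat S|+1)$-sparse vector $v$ with $v_j=1$ satisfies $\|Xv\|_2^2\le7DR<m$. The hypothesis of (ii) rules this out. $\blacksquare$

## B Proof of Theorem 2

**Lemma 2.** *There is a universal constant $c>0$ with the following property. Let $\mathcal R\subseteq[d]$ be nonempty. Suppose that $m\ge2\ell\log(1+n)$ and $n\ge mT^*(m,c\tau)$. Then at least one of the following holds.*

*(a) A uniform subset of $\mathcal R$ of size $\min\{m,|\mathcal R|\}$ covers at least $c|\mathcal R|$ features of $\mathcal R$ in expectation.*

*(b) Some list $X$ of $n$ arms has $\mathbb E\,\Phi(X,J)\ge4c\ell$, where $J$ is uniform on $\mathcal R^\ell$.*

*Proof.* Let $c_1=e^{-54}$ and $c=c_1/24$. Suppose that (a) fails, so that $|\mathcal R|>m$. Take a learner that attains $n_0=T^*(m,c\tau)$.

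Let $\mathbb P$ be the law of the following experiment. Draw a uniform $m$-subset $S\subseteq\mathcal R$ and a vector $\theta$ with standard Gaussian coefficients on $S$. Run the learner for $n_0$ pulls with Gaussian noise. Independently, draw $J$ uniformly from $\mathcal R^\ell$. Let $X$ be the list that the learner pulls and $y=X\theta+\xi$ its rewards.

**Step 1: the support contains a long chain.** Call a sequence of features a *chain* if no member is covered by its predecessors. A subsequence of a chain is a chain.

List $S$ in uniformly random order. Each member is uniform among the features not yet listed, and covering is monotone in the covering set. Since (a) fails, each member is covered by its predecessors with probability at most $c$. Deleting the covered members leaves a chain. By Markov's inequality, $S$ contains a chain of length at least $m/2$ with probability at least $1-2c$.

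**Step 2: a simulation that reads few coefficients.** Let $\Gamma=I+mX_JX_J^\top$. Let $W$ be the inverse of its lower triangular Cholesky factor, so that $W^\top W=\Gamma^{-1}\preceq I$. Row $t$ of $W$ depends only on $J$ and the first $t$ arms. Moreover, $0<W_{tt}\le1$ and $-\sum_t\log W_{tt}^2=\log\det\Gamma$. Define
$$B_t=\Big\{j\in\mathcal R:\sum_{t'\le t}(Wx_j)_{t'}^2>\frac1m\Big\},\qquad B=B_{n_0}=\Big\{j\in\mathcal R:x_j^\top\Gamma^{-1}x_j>\frac1m\Big\}.$$
The sets $B_t$ increase, and $B_t$ is determined before reward $t$ is generated.

Let $\theta^{(t)}$ agree with $\theta$ on $B_t$ and vanish elsewhere. Put $\zeta_t=(W(y-X\theta^{(t)}))_t$. Given the past and arm $t$, this is an invertible affine function of $y_t$.

Define a second law $\mathbb Q$ with the same distribution of $(S,\theta,J)$ and the same learner. Under $\mathbb Q$, each $y_t$ is generated so that $\zeta_t$ is a fresh standard Gaussian. Thus the rewards under $\mathbb Q$ are generated by reading only the coordinates of $\theta$ in $B$.

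**Step 3: the two laws are close.** Under $\mathbb P$, we have $\zeta_t=v_t+e_t+W_{tt}\xi_t$, where
$$v_t=\sum_{j\in S\setminus B_t}\theta_j(Wx_j)_t,\qquad e_t=\sum_{t'<t}W_{tt'}\xi_{t'} .$$
The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac12\,\mathbb E\sum_t\big[W_{tt}^2-1-\log W_{tt}^2+(v_t+e_t)^2\big]\le\frac12\,\mathbb E\log\det\Gamma+\mathbb E\|v\|_2^2+\mathbb E\|e\|_2^2 .$$
We bound the three terms.

- For each $j\in\mathcal R$, the vector with entries $(Wx_j)_t1\{j\notin B_t\}$ has squared norm at most $1/m$. By the triangle inequality, $\mathbb E\|v\|_2^2\le\mathbb E\|\theta\|_1^2/m\le m$.
- From $\|W\xi\|_2\le\|\xi\|_2$, we get $\mathbb E\sum_t(W_{tt}^2+e_t^2)\le n_0$. Hence $\mathbb E\|e\|_2^2\le\mathbb E\sum_t(1-W_{tt}^2)\le\mathbb E\log\det\Gamma$.
- By Hadamard's inequality applied to $I+mX_J^\top X_J$, we have $\log\det\Gamma\le\ell\log(1+mn_0)\le m/2$.

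Therefore $\mathrm{KL}(\mathbb P\|\mathbb Q)\le2m$.

**Step 4: success is unlikely under $\mathbb Q$ if $B$ is small.** Let $H$ be the event that all of the following hold:

- $\|\hat\mu-F\theta\|_\infty\le c_1\tau$;
- $S$ contains a chain of length at least $m/2$;
- $|B|\le c_1|\mathcal R|$.

Under $\mathbb Q$, each coordinate of $\theta$ is selected for reading using only earlier reads and independent randomness. By exchangeability, the number of support elements among the first $\lfloor c_1|\mathcal R|\rfloor$ reads has the same law as for a fixed reading order. Here we continue reading arbitrarily if $B$ is smaller. A union bound over subsets of $S$ gives
$$\mathbb Q\big[|B|\le c_1|\mathcal R|,\ |B\cap S|\ge m/4\big]\le2^mc_1^{m/4}.$$

On the rest of $H$, the set $S\setminus B$ contains a chain $j_1,\dots,j_r$ with $r\ge m/4$. Condition on $S$, $J$, the whole interaction and the coordinates read. The unread coefficients are still independent standard Gaussians. Fix such a chain, and condition also on the coefficients outside it.

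The accuracy requirement now reads $\|\sum_{i\le r}\theta_{j_i}f_{j_i}-z\|_\infty\le c_1\tau$ for a fixed vector $z$. The vector $f_{j_r}$ is at distance more than $\tau$ from the span of its predecessors. So all values of $\theta_{j_r}$ that can meet the requirement lie in one interval of length $2c_1$, which has probability at most $c_1$. Condition on $\theta_{j_r}$ and repeat for $j_{r-1},\dots,j_1$. The requirement holds with conditional probability at most $c_1^{m/4}$. Altogether,
$$\mathbb Q[H]\le(2^m+1)c_1^{m/4}\le e^{-12m}.$$

**Step 5: extracting a fixed list.** By the data processing inequality,
$$\mathbb P[H]\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q[H])}\le\frac14 .$$
Under $\mathbb P$, the first two conditions of $H$ hold together with probability at least $3/4-2c$. Hence $\mathbb P[|B|>c_1|\mathcal R|]\ge1/4$.

Under $\mathbb P$, the list $X$ is independent of $J$. So there is a fixed list $X_0$ of $n_0$ arms for which $\mathbb E_J|B|\ge c_1|\mathcal R|/4$. Take $m$ copies of $X_0$. Their Gram matrix is that of $\sqrt mX_0$, so by (1) every $j\in B$ has gain at least $\log2$ after $J$. A uniform feature of $\mathcal R$ thus has expected gain at least $(c_1/4)\log2\ge4c$ after $J$.

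Its gain after a prefix of $J$ is no smaller. Summing over the $\ell$ positions of a random tuple gives $\mathbb E\Phi\ge4c\ell$. Adding arbitrary arms until the list has length $n$ preserves this inequality, which proves (b). $\blacksquare$

*Proof of Theorem 2(i).* Consider an iteration of DESIGN with a nonempty set $\mathcal R$. Since $\log(1+n)\le L$, Lemma 2 applies with $m=m_0$. In case (a), an expected fraction at least $c$ of $\mathcal R$ is covered and deleted.

In case (b), note that each row $J_i$ is uniform on $\mathcal R^\ell$. The function $X'\mapsto\sum_i\Phi(X',J_i)$ is monotone and submodular in the list of arms, and it vanishes on the empty list. Greedy selection therefore attains at least $1-1/e>1/2$ of its maximum over lists of length $n$ (Nemhauser et al., 1978).

Since $\sum_i\Phi(X',J_i)=\ell\sum_{j\in\mathcal R}\psi_j$, the average of the $\psi_j$ has expectation at least $2c$. Every $\psi_j$ is at most $L$. So an expected fraction at least $c/L$ of $\mathcal R$ has $\psi_j\ge c$ and is removed.

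In both cases the expected size of $\mathcal R$ is multiplied by at most $1-c/L$. After $N$ iterations, $\mathcal R$ is nonempty with probability at most $de^{-cN/L}\le de^{-2L}$. Every removed feature is either covered or in $\mathcal E$. $\blacksquare$

*Proof of Theorem 2(ii).* Fix an iteration, and let $\mathcal C'$ be the set of features of $\mathcal C$ that it moves to $\mathcal E$. Let $J_i'$ be the subtuple of $J_i$ with entries in $\mathcal C'$. Deleting the other entries can only increase the gains of those that remain. Each feature occurs exactly $\ell$ times in the array, and $X'$ is part of $X$. Hence
$$c\ell|\mathcal C'|\le\sum_i\Phi(X',J_i')\le\sum_i\Big(D+\frac c2|J_i'|\Big)\le D|\mathcal L|+\frac{c\ell}2|\mathcal C'| .$$
So $|\mathcal C'|\le2D|\mathcal L|/(c\ell)$. Summing over at most $N$ iterations completes the proof. $\blacksquare$

## C Proofs of Lemma 1 and Corollary 2

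*Proof of Lemma 1(i).* Let $\pi$ attain $G=G_{2m}$, and draw a list $X$ of $n$ arms i.i.d. from $\pi$. Restrict the arms to any set of $\min\{2m,d\}$ features, and whiten them on their span with respect to $\pi$. By the definition of $G$, they then have squared norm at most $G$.

By the matrix Chernoff bound (Tropp, 2012), their empirical second moment matrix has an eigenvalue below $1/2$ with probability at most $de^{-n/(8G)}$. Take a union bound over at most $d^{2m}$ sets. For $n\ge CGm\log d$, some list therefore satisfies
$$\|Fv\|_\infty^2\le\frac{2G}n\|Xv\|_2^2\qquad\text{for all $2m$-sparse }v .$$
On any design, least squares over $m$-sparse vectors has $\|X(\hat\theta-\theta^*)\|_2^2\le Cm\log d$ with probability at least $3/4$ (Raskutti et al., 2011). Combining the two bounds proves the claim. $\blacksquare$

*Proof of Lemma 1(ii).* Let $\pi$ be the expected allocation of the algorithm when $\theta^*=0$. By the definition of $G_m$, some $m$-sparse $v$ has $Fv\ne0$ and $\|Fv\|_\infty^2\ge G_m\|v\|_{M(\pi)}^2$.

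Some entry of $Fv$ has absolute value at most $\|v\|_{M(\pi)}\le\|Fv\|_\infty/2$. The difference between the largest and smallest entries of $Fv$ is therefore at least $\|Fv\|_\infty/2$. Scale $v$ so that this difference is $3\epsilon$. Then $\|Fv\|_\infty\le6\epsilon$ and $\|v\|_{M(\pi)}^2\le36\epsilon^2/G_m$.

No arm is $\epsilon$-good for both $v$ and $-v$. After changing the sign of $v$ if necessary, the event $H$ that $\hat I$ is not $\epsilon$-good for $v$ has $\mathbb P_0[H]\ge1/2$. By the data processing inequality,
$$\frac12\log\frac1{\mathbb P_v[H]}-\log2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_v)=\frac T2\|v\|_{M(\pi)}^2\le\frac{18T\epsilon^2}{G_m}.$$
Rearranging gives the claim. $\blacksquare$

*Proof of Corollary 2.* The stated value of $T_0$ satisfies (4) by Lemma 1(i). Let $q(\theta^*)$ be the conditional probability, given $\theta^*$, that one run has $\|\hat\mu-\mu\|_\infty>\epsilon$. Theorem 3 gives $\mathbb Eq\le4\delta$. By Markov's inequality, $q\le1/4$ outside a set of perturbations of probability $16\delta$.

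Given $\theta^*$, the runs are independent. If $q\le1/4$, Hoeffding's inequality shows that at least half of them fail with probability at most $\exp\{-\lfloor T/T_0\rfloor/8\}$. Otherwise every median is within $\epsilon$ of its mean reward, and the recommended arm is $2\epsilon$-good. $\blacksquare$
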